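# Dynamic Probing against Reactive Intrusions: An Exact Pathwidth Threshold for Sublinear Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—An intrusion detection system (IDS) can probe and repair $M$ of the $N$ components of a known directed network in each time slot. The attacker reacts to what it controls. Each component evolves by an unknown, time-varying, monotone function of its own state and the states of its in-neighbors, and a compromise persists until it is probed. Regret is measured against an omniscient genie that has $K\le M$ probes, uses at most $S$ successive probe sets over $T$ slots, and faces the attacker's reaction to its own actions. For every fixed network, all positive costs, and all $1\le K\le M<N$, we determine the order of the minimax regret over $N<S\le T$. It depends on one graph parameter $\kappa$, a rooted form of pathwidth. The regret is $\Theta(T)$ if $M<\kappa$. If $M\ge\kappa$, it is $\Theta(\sqrt{ST})$ when $M=K$ and $\Theta(S)$ when $M>K$. The last rate is independent of the horizon and is attained by a deterministic policy that knows neither $S$ nor $T$. The constants can be exponential in $N$. For two-state components and bounded in-degree, a constant number of further probes and randomization make the constant in the $O(S)$ bound polynomial in $N$ and the total cost.**

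***Index Terms*—Intrusion detection, dynamic probing, lateral movement, policy regret, pathwidth.**

## I. Introduction

An intruder who gains one component of a network can use it to attack others. A missed intrusion therefore changes the attacks that follow. If the IDS can inspect only part of the network at a time, one miss may lead to a compromise that it can never remove.

This raises a question of provisioning. How many probes does an IDS need in order to do as well, in the long run, as a defender who knows the attacker in advance? We answer it exactly, on every network, for monotone attackers and a defender whose switching is limited.

### A. Resource-Constrained Probing under Unknown Reactive Attacks

Liu, Zhao, and Swami [1] formulated dynamic probing as a non-stochastic bandit problem [2] in which an attacked component incurs cost until it is probed. They compare the IDS with a genie whose switching is limited by a hardness constraint $S$. They give an upper bound $O(T^{2/3}S^{1/3})$ on regret, improved to $O(\sqrt{TS})$ for equal costs, and a lower bound $\Omega(S)$.

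Their stated aim is to handle attackers that react to the IDS. Their regret, however, evaluates the genie on the same attack trace as the IDS. If the IDS lets an intrusion spread, the genie is charged for the secondary attacks as well, although it would have prevented them.

We let each defender face the consequences of its own actions. This is policy regret, which cannot be sublinear against arbitrary reactive opponents [3]. We impose two conditions on the reaction: it travels along the edges of the network, and holding more never makes the attacker less effective. The attacker may otherwise be arbitrary, with unbounded memory. We also allow the IDS $M\ge K$ probes against the genie's $K$, so that the price of not knowing the attacker can be measured in probes.

We obtain three results.

1. **An exact threshold.** For $S>N$ with $S=o(T)$, sublinear regret is achievable if and only if $M\ge\kappa_K(G)$. This number lies between $\mathrm{pw}(G)+1$ and $\mathrm{pw}(G)+K+1$, where $\mathrm{pw}$ denotes pathwidth. It does not depend on the costs.
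2. **All the rates.** At or above the threshold, the minimax regret is $\Theta(S)$ if $M>K$ and $\Theta(\sqrt{ST})$ if $M=K$. Thus an IDS with a spare probe either loses a constant amount per switch of the genie or has linear regret. No rate lies in between.
3. **Large networks.** For two-state components and in-degree at most $\Delta$, a randomized policy with $\Delta+1$ further probes has regret $O(2^\Delta N^4C^2S)$, where $C$ is the total cost in units of the smallest cost.

In particular, regret $O(S)$ is achievable with $K+1$ probes on acyclic networks, $K+O(\log N)$ on trees, and $K+O(\sqrt N)$ on planar networks. On bounded-degree expanders, even a constant fraction of $N$ probes can leave regret of order $NT$ against a genie with one probe that never moves.

### B. Related Work

The closest work is [1], whose model is the case of a network without edges and $M=K$. Stochastic attacks on independent components are treated in [4]. Adversarial cache synchronization [5] also charges arms that are not played, but its arms do not interact. Barth *et al.* [6] apply online learning to attack graphs, without a compromise that persists between rounds. Monotonicity is a standard assumption in attack-graph analysis [7].

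For opponents with bounded memory and observed losses, policy regret has order $T^{2/3}$ up to logarithms [3], [8]. Here memory is unbounded and the cost is not observed. Our classification is in the spirit of that of finite partial monitoring [9], where there is no persistent state. Giving the online player more resources than its benchmark goes back to [10].

The link between pathwidth and clearing a contaminated graph is classical [11]–[14]; see [15] for contamination that moves one hop per step. For stochastic epidemics, cutwidth governs the curing budget under full observation [16], and imperfect observation can increase that budget sharply [17]. These works start from a contaminated graph and assume a known spreading law.

We take the sweep from graph searching, the uncrossing argument in Lemma 1 from Bienstock and Seymour [12], and optimistic elimination from reinforcement learning [18]. Two further steps are needed. The first shows that an attacker whom the genie blocks completely can drive a *healthy* network into an unrecoverable state (Lemma 2). The second shows that a sweep suffices to compete with the genie under unknown dynamics, and that a spare probe pays for all exploration.

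## II. Problem Statement

The network is a directed graph $G$ on $V=\{1,\dots,N\}$ without loops. An undirected edge stands for two opposite edges. Let $\Gamma(n)$ be the set of in-neighbors of $n$. For $I\subseteq V$, write
$$\Gamma[I]=I\cup\bigcup_{n\in I}\Gamma(n),\qquad \partial I=\Gamma[I]\setminus I .$$
Component $n$ has cost $c_n>0$, scaled so that $\min_n c_n=1$. Let $c(X)=\sum_{n\in X}c_n$ and $C=c(V)$. Throughout, $1\le K\le M<N$ and $1\le S\le T$.

*Attacks.* The state of each component lies in a partially ordered set with least element $0$. State $0$ is healthy and all other states are abnormal. Initially all components are healthy. Each slot has $N$ rounds, so an intrusion may cross the network within one slot.

An *attack process* specifies the state sets and a map $f_{n,t,j}$ for each component $n$, slot $t$, and round $j$. The map takes the states of $n$ and $\Gamma(n)$ to a new state of $n$. It is arbitrary except for two conditions.

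- *Monotonicity:* $f_{n,t,j}$ is nondecreasing in every argument.
- *Persistence:* if the state of $n$ is nonzero, so is the value of $f_{n,t,j}$.

This covers external attacks, AND/OR attack graphs whose exploits change over time, and malware that grows stronger with its dwell time. The process is *binary* if every state set is $\{0,1\}$.

*Probing.* At the start of slot $t$ the IDS chooses a set $U_t$ with $|U_t|\le M$. In each round all components are updated simultaneously by their maps, except that a healthy component of $U_t$ stays healthy. After the last round, all components of $U_t$ are reset to $0$. A probed component raises an *alarm* if its map returned a nonzero value in some round, that is, if it was abnormal or an attack on it was blocked.

The IDS knows $G$, $K$, and the costs, and it observes only the alarms. It pays $c(X_t)$, where $X_t$ is the set of components that are abnormal at the end of the slot. With binary states and $f_{n,t,j}=x_n\vee a_n(t)$, this is the cost process of [1].

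*Regret.* The genie knows the attack process. It chooses probe sets of size at most $K$, forming at most $S$ intervals on each of which the set is constant. Its abnormal sets $X^g_t$ result from running the same maps against its own probes. The regret of a possibly randomized policy $\pi$ is
$$R^\pi_S(T)=\sup_{\text{attack processes}}\Big\{\mathbb E_\pi\sum_{t=1}^Tc(X_t)-\min_{\text{genie}}\sum_{t=1}^Tc(X_t^g)\Big\},$$
and $R^*_S(T)=\inf_\pi R^\pi_S(T)$.

*The threshold.* For $P\subsetneq V$, define
$$\kappa(P)=1+\min_{(v_1,\dots,v_m)}\ \max_{1\le i\le m}\big|\partial\{v_1,\dots,v_i\}\big|,\qquad \kappa_K(G)=\max_{|P|\le K}\kappa(P).$$
The minimum is over orderings of $V\setminus P$, and boundaries are taken in the whole of $G$.

The number $\kappa(\emptyset)-1$ is the vertex separation number, which equals the pathwidth $\mathrm{pw}(G)$ [13], or the directed pathwidth for directed graphs [14]. Deleting $P$ from an ordering of $V$ adds at most $|P|$ vertices to each boundary. Hence
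$$\mathrm{pw}(G)+1\le\kappa_K(G)\le \mathrm{pw}(G)+K+1. \tag{1}$$

*Theorem 1:* Uniformly over $N<S\le T$,
$$R^*_S(T)=\begin{cases}\Theta(T), & M<\kappa_K(G),\\ \Theta(\sqrt{ST}), & M\ge\kappa_K(G)\text{ and }M=K,\\ \Theta(S), & M\ge\kappa_K(G)\text{ and }M>K.\end{cases}$$
The constants depend only on $G$, $K$, $M$, and the costs. The upper bounds are attained by deterministic policies. The lower bounds hold for randomized policies and binary attack processes.

Theorem 1 follows from Theorems 2, 4, 5, and 7 below and the trivial bound $CT$. The probe counts in Sec. I follow from (1), since pathwidth is $0$ for acyclic digraphs, $O(\log N)$ for trees, and $O(\sqrt N)$ for planar graphs [19].

Equal budgets are usually insufficient. Let $G$ be connected and undirected, and let $K\le N/2$. Choose $K$ vertices $P$ from the larger color class of a spanning tree. Then $\partial(V\setminus P)=P$, so $\kappa_K(G)>K$.

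## III. The Threshold for Sublinear Regret under Hardness Constraint

We first prove the lower bounds. We then present the Sweep-Stay-Eliminate (SSE) policy, which attains regret $O(S)$ when $M>K$ and $M\ge\kappa_K(G)$.

### A. Lower Bounds on Regret

*Theorem 2:* Let $M<\kappa_K(G)$ and $S>N$. Every deterministic policy has $R_S^\pi(T)\ge T$, and every randomized policy has $R^\pi_S(T)\ge (N+1)^{-KN}T$.

We use binary *flooding* processes. Given seed sets $A_1,A_2,\dots$, let
$$f_{n,t,j}=x_n\vee\mathbf 1\{n\in A_t\}\vee\bigvee_{m\in\Gamma(n)}x_m .$$
A slot with seed set $A$ and probe set $U$ turns the abnormal set $X$ into a set $F(X,A,U)$. This set consists of the vertices outside $U$ that can be reached from $X\cup(A\setminus U)$ by a path, possibly of length zero, with no vertex of $U$ after its first vertex. It is nondecreasing in $X$.

Fix $P$ with $|P|\le K$ and $\kappa(P)>M$. Call a set *attainable* if it can be obtained from $V$ by steps $X\mapsto F(X,P,U)$ with $|U|\le M$. Call it *lost* if it contains an attainable set. By monotonicity, such a step takes lost sets to lost sets.

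The proof rests on two lemmas. The first says that a lost network is never entirely healthy. The second says that the attacker can either gain ground or make the network lost.

*Lemma 1:* The empty set is not attainable.

*Proof:* Suppose probe sets $U_1,\dots,U_\tau$ lead from $X_0=V$ to $X_\tau=\emptyset$. Put $U_0=\emptyset$ and $E_t=V\setminus(X_t\cup U_t)$. Then $E_0=\emptyset$ and $E_t\cap P=\emptyset$.

The flood does not enter $E_t$ in slot $t$. Therefore $\partial E_t\subseteq U_t$, and $\Gamma[E_t]$ is disjoint from $X_{t-1}$. This gives
$$\Gamma[E_{t-1}\cup E_t]\subseteq E_{t-1}\cup U_{t-1}. \tag{2}$$
If we set $E_{\tau+1}=V\setminus P$, then (2) also holds for $t=\tau+1$, because its right side is $V$. Whenever $E_{t-1}\subsetneq I\subseteq E_{t-1}\cup E_t$, the set $U_{t-1}$ contains $\partial I$ and at least one vertex of $I$. So $|\partial I|\le M-1$.

Start a list with $\emptyset$. For $t=1,\dots,\tau+1$, append the sets obtained by adding the elements of $E_t\setminus E_{t-1}$ to $E_{t-1}$ one at a time. After stage $t$, the last set in the list contains $E_t$. We thus obtain subsets $Y_0=\emptyset,Y_1,\dots,Y_r=V\setminus P$ of $V\setminus P$ with
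$$|Y_i\setminus Y_{i-1}|\le1,\qquad|\partial Y_i|\le M-1 .$$
Among all such sequences of this length, choose one that minimizes $\sum_i|\partial Y_i|$, and subject to that $\sum_i|Y_i|$.

Suppose $A=Y_{i-1}$ is not contained in $B=Y_i$. Then $1<i<r$. Replacing $B$ by $A\cup B$ preserves the first constraint, so minimality gives $|\partial(A\cup B)|\ge|\partial B|$. The function $|\partial I|=|\Gamma[I]|-|I|$ is submodular, and hence $|\partial(A\cap B)|\le|\partial A|$. Replacing $A$ by $A\cap B$ now preserves both constraints and contradicts minimality.

The sequence is therefore nested. It yields an ordering of $V\setminus P$ with $\kappa(P)\le M$, contrary to the choice of $P$. ■

*Lemma 2:* Let $X,U\subseteq V$ with $|U|\le M$. Either $|F(X,A,U)|>|X|$ for some $A$ with $|A|\le K$, or $F(X,P,U)$ is lost.

*Proof:* Let $s=|U\cap X|$, and partition $V$ into
$$X^+=X\cup F(X,\emptyset,U),\qquad D=U\setminus X,\qquad W=V\setminus(X^+\cup U).$$
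No edge leads from $X^+$ to $W$, so $\partial W\subseteq D$. For $A\subseteq W$, let $\rho(A)$ be the set reachable from $A$ inside $W$. The set $F(X,A,U)$ contains the disjoint sets $X\setminus U$ and $\rho(A)$. If the first alternative fails, it follows that
$$|\rho(A)|\le s\quad\text{for all }A\subseteq W\text{ with }|A|\le K. \tag{3}$$

Let $W_0=\rho(P\cap W)$. Let $W_1,\dots,W_r$ be the strongly connected components of the graph induced on $W\setminus W_0$, in topological order. By (3) and $K\ge1$, each of $W_0,\dots,W_r$ has at most $s$ vertices. Start from the abnormal set $V$, with seed set $P$, and probe
$$D\cup W_1,\ \dots,\ D\cup W_r,\ D\cup W_0 .$$
Each of these sets has size at most $|D|+s\le M$.

For each $i$, the set $W_1\cup\dots\cup W_i$ contains no seed, and its boundary lies in $D$. It therefore stays healthy once it has been probed. At the end, all of $D\cup W$ is healthy, so some $X'\subseteq X^+$ is attainable.

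One more step with probe set $U$ shows that $F(X',P,U)$ is attainable. This set is contained in $F(X^+,P,U)=F(X,P,U)$. ■

*Proof of Theorem 2:* Fix a deterministic policy and choose the seeds slot by slot. As long as the first alternative of Lemma 2 holds for $(X_{t-1},U_t)$, use the set $A$ that it provides. Each such slot increases $|X_t|$, so there are at most $N$ of them. From the first slot in which that alternative fails, use $P$ forever.

From that slot on, $X_t$ is lost. By Lemma 1, $X_t\neq\emptyset$ for all $t\ge1$, so the policy pays at least $T$. The genie probes the seed set in every slot. It pays nothing and uses at most $N+1$ intervals.

Every process so constructed has $|A_t|\le K$ for all $t$ and $A_t=P$ for $t>N$. There are at most $(N+1)^{KN}$ such processes. Draw one uniformly at random. For each value of a randomized policy's random bits, at least one of them costs the policy at least $T$, which gives the second bound. ■

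The constant for randomized policies in Theorem 2 is very small. Further below the threshold, a single attack causes a loss proportional to the size of the network.

*Theorem 3:* Suppose that for every $U$ with $|U|\le M$, the graph $G-U$ has a strongly connected component with more than $N/2$ vertices. Then $R_1^*(T)\ge NT/4$.

*Proof:* Flood from one uniformly random seed in slot 1, with no later seeds. The genie probes that vertex forever and pays nothing. With probability above $1/2$, the seed lies in the large component of $G-U_1$. The large components of $G-U_t$ and $G-U_{t+1}$ intersect. By induction, the large component is then entirely abnormal in every slot. ■

Bounded-degree expanders satisfy the hypothesis with $M=\lfloor\epsilon N\rfloor$ for a constant $\epsilon>0$. The remaining lower bounds need no reaction at all. The first is essentially Theorem 1 of [1].

*Theorem 4:* On every network, $R_S^*(T)\ge S/N$. If $M=K$ and $S\ge3$, then $R^*_S(T)=\Omega(\sqrt{ST})$.

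*Proof:* Both constructions use maps $x_n\vee a_n(t)$. For the first bound, attack an independent uniformly random component in each of the first $S$ slots. The genie pays nothing, and the IDS misses each attack with probability at least $1/N$.

For the second bound, attack a fixed $K$-set $P_0$ in every slot, and fix $n\notin P_0$. Take $r=\lfloor(S-1)/2\rfloor$ disjoint windows of length $2b$, where $b=\lfloor T/(2r)\rfloor$. Attack $n$ once in each window, at an independent uniform time. The genie probes $P_0$, exchanging one probe for $n$ at those times. It uses at most $S$ intervals and pays at most $Cr$.

Consider one window, and condition on the policy's random bits and on the earlier attacks. Let $q$ be the number of probes of $n$ in the first half of the window when the attack does not occur in that half. Each such probe leaves part of $P_0$ unprobed and costs at least $1$. If $q\ge\sqrt b$, the expected cost of the window is therefore at least $\sqrt b/2$.

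Otherwise let $d=\lfloor\sqrt b/4\rfloor$. At least $b-(q+1)d\ge b/2$ slots begin a run of $d$ slots that lies in the first half and contains none of these probes. An attack in such a slot goes unnoticed for $d$ slots. The expected cost is then at least $d/4$.

In both cases the window costs at least $d/4$, so the regret is at least $r(d/4-C)$. This is $\Omega(\sqrt{ST})$ once $b$ exceeds a constant depending on $C$. For smaller $b$ we have $T=O(S)$, and the first bound suffices. ■

### B. The SSE Policy

Assume $M\ge\kappa_K(G)$ and $M>K$. A *plan* is a pair $h=(P,Z)$ of disjoint sets with $|P|\le K$. It proposes to guard $P$, to concede $Z$, and thereby to keep $H=V\setminus(P\cup Z)$ healthy. Its *price* is $c(Z)$. There are at most $3^N$ plans.

For each $P$, fix an ordering $v_1,\dots,v_m$ of $V\setminus P$ that attains $\kappa(P)$. Put $I_i=\{v_1,\dots,v_i\}$, $I_0=\emptyset$, and $B_i=\partial I_i\cup\{v_i\}$. Then $|B_i|\le M$, and
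$$\partial I_i\subseteq B_i\cap B_{i+1}\ \ (i<m),\qquad \partial I_m\subseteq B_m\cap P,\qquad v_i\notin B_k\ \ (k>i). \tag{4}$$

A *trial* of the plan proceeds as follows.

- **Sweep.** Probe $B_1,\dots,B_m$ in consecutive slots. While $B_i$ is probed, call $I_{i-1}$ the *sheltered* set.
- **Stay.** In every later slot, probe $P$ and call $V\setminus P$ the sheltered set. In odd-numbered stay slots, use a spare probe to cycle through $V$ in a fixed order. In even-numbered stay slots, use it on a fixed component of $Z$, if $Z\ne\emptyset$.
- **Eliminate.** If a sheltered component of $H$ raises an alarm, the trial *fails*. It ends with that slot, and the plan is eliminated.

Trials are grouped into epochs. At the start of an epoch all plans are restored. The policy repeatedly runs a trial of a cheapest plan that has not been eliminated. One always exists, because $(\emptyset,V)$ cannot fail.

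A slot is *charged* if the current plan has $Z\neq\emptyset$. The epoch ends, cutting off the current trial, as soon as it contains
$$L=\lceil10NCQ\rceil$$
charged slots, where $Q=3^N$.

The spare probe on $Z$ makes the IDS pay less than the price of its plan, and this saving covers the failed trials. Nothing can be saved when $Z=\emptyset$, so such slots do not advance the epoch.

### C. The Regret Analysis

*Theorem 5:* If $M\ge\kappa_K(G)$ and $M>K$, then for all $S$ and $T$ the SSE policy satisfies
$$R_S^\pi(T)\le26N^2C^2Q\,S .$$

We use three lemmas. The first shows that a sweep erases the effect of past mistakes on the sheltered set, even while the rest of the network is under attack.

*Lemma 3:* Let $I(t)\subseteq V\setminus P$ for $s\le t\le e$. Suppose that $I(s)=\emptyset$ and, for $s<t\le e$,
$$I(t)\subseteq I(t-1)\cup U_{t-1},\qquad\partial I(t)\subseteq U_{t-1}\cap U_t. \tag{5}$$
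Consider a reference run of the same attack process that probes exactly $P$ in slots $s,\dots,e$, starting from any state. If $n\in I(t)$ is healthy at the end of slot $t$ in the reference run, then it raises no alarm for the IDS in slot $t$.

*Proof:* We show by induction that throughout slot $t$, the IDS's states on $I(t)$ are at most the reference states. At the start of the slot, each vertex of $I(t)$ was either in $I(t-1)$ or has just been reset, so the inequality holds. The vertices of $\partial I(t)$ have just been reset and are probed again, so they remain $0$ for the IDS.

By monotonicity, in each round the map at $n\in I(t)$ returns for the IDS at most what it returns in the reference run. The latter value is the new reference state, since $n\notin P$. The IDS's new state is its own returned value or $0$, and the final reset can only lower it. This completes the induction.

If $n$ ends the slot healthy in the reference run, persistence shows that its map returned $0$ in every round of that run. The same then holds for the IDS. ■

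Fix an attack process and an optimal genie. A *stretch* is a maximal interval $J$ on which both the genie's probe set $P^*$ and its end-of-slot abnormal set $Z^*$ are constant. Write $h^*=(P^*,Z^*)$ and $H^*=V\setminus(P^*\cup Z^*)$. The genie pays $c(Z^*)$ in each slot of $J$.

*Lemma 4:* There are at most $(N+1)S$ stretches. A trial of $h^*$ that starts in $J$ does not fail in $J$.

*Proof:* While the genie's probe set is constant, persistence makes its abnormal set nondecreasing. That set therefore takes at most $N+1$ values. By (4), the sheltered sets of a trial satisfy (5). Apply Lemma 3 with the genie as the reference run. ■

*Lemma 5:* The first $\ell$ slots of a trial of $(P,Z)$ cost at most
$$\ell\,c(Z)+5NC-\tfrac{\ell}{2}\,\mathbf 1\{Z\neq\emptyset\}.$$
If $Z=\emptyset$, the entire trial costs at most $3NC$.

*Proof:* Call a stay slot *good* if $H$ is healthy at the end of it and of all earlier stay slots. A component of $H$ that becomes abnormal remains so until the spare probe reaches it, and the trial then fails. Hence at most $2N$ stay slots are not good. Together with the sweep, at most $3N$ slots are not good, and each costs at most $C$.

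A good slot costs at most $c(Z)$. If $Z\ne\emptyset$, an even-numbered good slot costs at most $c(Z)-1$. There are at least $(\ell-3N-1)/2\ge\ell/2-2N$ of the latter among the first $\ell$ slots. ■

*Proof of Theorem 5:* We use expectations so that the argument also applies in Sec. IV. Besides Lemma 5 and the number of stretches, it needs two properties.

- **(P1)** In an epoch that starts in a stretch $J$, the plan $h^*$ is not eliminated during $J$.
- **(P2)** Given the history at the start of any slot, the expected number of trials of the current epoch that have yet to start is at most $Q$.

Property (P1) follows from Lemma 4. Property (P2) holds because no plan is tried twice in an epoch.

Fix a stretch $J$. First consider the epoch, if any, that started before $J$ and continues into it. Its charged slots cost at most $CL$. By Lemma 5 and (P2), its other slots in $J$ have expected cost at most $3NC(Q+1)$.

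Next consider the epochs that start in $J$. By (P1), every plan that they try during $J$ has price at most $c(Z^*)$. Let the $k$th such epoch have $q_k$ trials, and let $\lambda_k$ be its number of charged slots within $J$. By Lemma 5, its cost within $J$ exceeds the genie's by at most $5NCq_k-\lambda_k/2$.

All these epochs except the last have $\lambda_k=L$. Their total excess is thus at most
$$\frac L2+\sum_k\Big(5NCq_k-\frac L2\Big).$$
Whether an epoch starts in $J$ is determined by the history at its start. By (P2) and the choice of $L$, each summand has nonpositive conditional expectation.

The expected regret on $J$ is therefore at most
$$\big(C+\tfrac12\big)L+3NC(Q+1)\le17NC^2Q,$$
where we used $L\le11NCQ$ and $C\ge2$. There are at most $(N+1)S\le3NS/2$ stretches, and the theorem follows. ■

*Remark:* Monotonicity cannot be dropped. Take unit costs and a star whose edges lead from a center $z$ to the leaves. Let $K=1$ and $2\le M\le N-3$, so that $\kappa_1(G)=2\le M$. Consider two processes that attack $z$ in slot 1 only. The first does nothing else. The second, from slot 2 on, attacks every leaf whenever $z$ is healthy.

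The two processes look the same until $z$ is probed. If the IDS probes $z$ by time $T/2$ with probability at most $1/2$, it has linear regret under the first. Otherwise it has linear regret under the second. There the genie leaves $z$ alone and pays $1$ per slot, while the IDS pays at least $1$ per slot before probing $z$ and at least $2$ afterwards.

## IV. Achieving Regret Polynomial in the Network Size

The constant in Theorem 5 is exponential in $N$, and in general this is unavoidable. Let $K\ge2$, $N=8K$, and $M=2K$, with unit costs. Join each of $4K$ gateways to each of $4K$ servers by an edge directed toward the server. The graph is acyclic, so $M\ge\kappa_K(G)$.

Attack all gateways in every slot. Attack all servers whenever some gateway in a hidden, uniformly random $K$-set is abnormal. The genie guards that set and pays $3K$ per slot. Until the IDS probes the whole hidden set at once, all its probes raise alarms and it pays $6K$ per slot.

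A given probe set contains the hidden set with probability at most $\binom{2K}{K}/\binom{4K}{K}\le2^{-K}$. For $T=2^{K-2}$, the IDS thus never finds it with probability at least $3/4$. Consequently $R_1^*(T)\ge3KT/2=2^{\Omega(N)}$.

This example has large in-degree. When in-degrees are small, the IDS can locate the cause of a failure and eliminate many plans at once.

*Theorem 6:* Let all in-degrees be at most $\Delta$, and let $M\ge\max\{\kappa_K(G),K+1\}+\Delta+1$. Against binary attack processes, a randomized policy that knows neither $S$ nor $T$ has
$$R^\pi_S(T)\le26N^2C^2\big(N^22^\Delta+1\big)S .$$

*Proof:* Modify SSE in three ways.

1. Set $Q=N^22^\Delta+1$.
2. At the start of a trial with $H\ne\emptyset$, draw $w$ uniformly from $H$. In every slot of the trial, additionally probe $\{w\}\cup(\Gamma(w)\setminus Z)$.
3. A failure still ends the trial, but plans are eliminated only if $w$ itself raises an alarm while sheltered. In that case eliminate every plan $(P',Z')$ with $w\notin P'\cup Z'$ and $Z'\cap\Gamma(w)=Z\cap\Gamma(w)$.

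The plan $(\emptyset,V)$ is never eliminated, and Lemma 5 is unaffected. It remains to verify (P1) and (P2).

*Property (P1).* Suppose a trial that started in $J$ causes an elimination in slot $t\in J$. Since $w$ is sheltered, $t$ is not the first slot of the trial. Thus $t-1\in J$, and $\{w\}\cup(\Gamma(w)\setminus Z)$ is healthy throughout slot $t$. Some map $f_{w,t,j}$ therefore returned $1$ with $w$ healthy and all its abnormal in-neighbors in $Z$.

In the genie's run, $Z^*$ is abnormal throughout slot $t$. If $w\in H^*$ and $Z^*\cap\Gamma(w)=Z\cap\Gamma(w)$, monotonicity would make $w$ abnormal in that run as well. This contradicts $w\in H^*$, so $h^*$ is not eliminated.

*Property (P2).* Fix the history at the start of a trial, before $w$ is drawn. Define an *ideal run* that starts from the current state and never stops. It makes the scheduled sweep and stay probes, and it also probes all of $H\cup P$ in every slot, ignoring the budget. Its *breach* is the first round in which the map at a sheltered component $n^*\in H$ returns $1$, with ties broken by index. Neither the breach nor $n^*$ depends on $w$.

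As long as the trial lasts, the actual and ideal runs give the same inputs to the maps of all sheltered components, up to and including the round of the breach. This follows by induction from four facts:

- The boundary of the sheltered set is healthy in both runs, by (5).
- A newly sheltered component has just been reset in both runs.
- Components of $Z$ are probed at the same times in both runs.
- Sheltered components of $H$ are healthy in both runs before the breach.

So the trial cannot fail before the slot of the breach. If it reaches that slot and $w=n^*$, it causes an elimination there.

The slot at which the trial would be cut off, by the end of the epoch or of the horizon, is also determined before $w$ is drawn. Call the trial *doomed* if the breach occurs by that slot. A trial that is not doomed is the last of its epoch. A doomed trial causes an elimination with conditional probability at least $1/N$.

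Each elimination in an epoch uses a new pair $(w,Z\cap\Gamma(w))$, and there are at most $N2^\Delta$ such pairs. The expected number of remaining doomed trials is thus at most $N^22^\Delta$, which proves (P2). The proof of Theorem 5 now applies. ■

## V. Achieving Order-Optimal Regret without a Spare Probe

When $M=K$, the IDS may have to give up a guard in order to check its plan. Doing so can trigger the very alarms it is looking for. Running the sweep backwards avoids this.

Let $L=\lceil\sqrt{T/S}\rceil$. Each plan $h$ has a counter $\ell_h$, initially $1$, which is kept across epochs. A trial now consists of the sweep, then $\ell_h$ stay slots that probe only $P$, and then an *audit* that probes $B_m,\dots,B_1$. The trial fails if some $v_i\in H$ raises an alarm in the audit slot of $B_i$. The audit is always completed.

After a success, set $\ell_h\leftarrow\min\{\ell_h+1,L\}$. After a failure, set $\ell_h\leftarrow1$ and eliminate $h$.

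Each epoch starts with all plans restored and repeatedly tries a cheapest remaining plan. Ties go to the plan whose last failure is oldest, with plans that have never failed first. The epoch ends with the first trial that brings its length to at least $L$. Its length is therefore at most $2L+2N$.

*Theorem 7:* If $M=K\ge\kappa_K(G)$, this deterministic policy has $R^\pi_S(T)=O(\sqrt{ST})$.

*Proof:* In the audit slot of $B_i$, take $I_i$ as the sheltered set. By (4), condition (5) still holds. By Lemma 3, a trial of $h^*$ contained in its stretch succeeds.

Also by (4), $v_i$ is not probed from the first stay slot until the audit slot of $B_i$. In a successful trial, $H$ is therefore healthy at the end of every stay slot. Hence a trial within a stretch, with $\ell$ stay slots, has regret at most
$$\begin{cases}2NC+\ell\,\big(c(Z)-c(Z^*)\big)&\text{if it succeeds},\\ 2NC+\ell\,C&\text{if it fails.}\end{cases} \tag{6}$$

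Fix a stretch $J$ of length $\tau$. At most two epochs meet $J$ without being completed inside it, and they contribute $O(L)$. Consider the remaining epochs, of which there are at most $\tau/L$. In these epochs $h^*$ never fails, so every plan tried has price at most $c(Z^*)$.

There are at most $\tau/L$ successful trials with $\ell=L$. By (6) they contribute $O(\tau/L)$, and we set them aside. Divide the other trials of each plan into runs, ending a run at each failure. A run has fewer than $L$ successes and at most one failure, so it contributes $O(L)$.

A plan of price exactly $c(Z^*)$ has at most one run, because after a failure it loses every tie with $h^*$.

A cheaper plan has price at most $c(Z^*)-\delta$, where $\delta>0$ is the smallest gap between distinct prices. It fails at most once per epoch, so it has at most $\tau/L+1$ runs. Every run after its first starts with $\ell=1$. If such a run has $k$ successes, their stay lengths are $1,\dots,k$, and its failure, if any, has stay length $k+1$. By (6), the run contributes at most
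$$(2N+1)C(k+1)-\delta k^2/2=O(1).$$

Summing over the at most $3^N$ plans gives regret $O(L+\tau/L)$ on $J$. Summing over the at most $(N+1)S$ stretches gives $O(SL+T/L)=O(\sqrt{ST})$. ■

A network without edges has $\kappa_K(G)=1$. Theorems 4 and 7 therefore also close the gap between the bounds of [1].

## VI. Conclusion

Against monotone attackers that react along the edges of a known network, a rooted form of pathwidth is the exact threshold on the number of probes needed for sublinear regret, provided $N<S=o(T)$. At or above this threshold, one probe more than the genie has removes the dependence of regret on the horizon.

Several questions remain open. We have not determined the threshold for $S\le N$, where our upper bounds still hold, or the best dependence of the constants on $N$. Our policies assume error-free probes. They also compute optimal orderings and cheapest plans, and we make no claim that this can be done efficiently on general graphs.
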